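\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condA}{Condition}\renewcommand{\thecondA}{A\arabic{condA}}
\newtheorem{condV}{Condition}\renewcommand{\thecondV}{V\arabic{condV}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\av}{\operatorname{av}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cv}{\widehat{\rm cv}_\alpha}
\newcommand{\Op}{O_{\rm p}}
\allowdisplaybreaks

\title{\bf Testing residuals for functional white noise in high dimensions without root-$n$ estimation}
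\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The available white noise test for high-dimensional functional time series is justified for residuals only when estimation changes the sample autocovariances by less than $n^{-1/2}$. This excludes fitted autoregressions. We construct a supremum-type residual test that only needs the coefficients to converge, in a sum of Hilbert norms, at a fixed negative power of $\log(np)$, where $p$ is the dimension. The test replaces each lagged variable by its prediction errors in an online regression on the regressors of the model. For stationary, componentwise sub-Gaussian data with geometrically decaying dependence and $\log p=o(n^{1/24})$, we show that the statistic is equivalent to a stationary sum that does not involve the estimator. The errors need only be uncorrelated with the regressors, and the test itself places no restriction on the covariance of the regressors. Under a variance lower bound, a multiplier bootstrap gives exact asymptotic size. If the estimator converges in the same way to the best linear predictor of a misspecified model, the test detects residual cross-covariances of order $\{(1+\varrho)\log(np)/n\}^{1/2}$, where $\varrho$ is a long-run variance. For a class of high-dimensional Gaussian vector autoregressions with $s$ nonzero coefficients per row, the test attains the optimal rate when $s$ is below $n^{1/2}$ by a logarithmic factor, and no test attains that rate when $s\gg(n/\log p)^{1/2}$.
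\end{abstract}

\noindent\textbf{\textit{Keywords:}} Error contamination; Exponentiated gradient; Gaussian approximation; Goodness-of-fit; Model misspecification; Vector functional autoregression

\section{Introduction}

A fitted time series model is usually checked by asking whether its residuals are serially uncorrelated. Chang, Jiang, Qiao and Yang (2026) recently brought this check to a series of $p$ curves observed at $n$ times, with $p$ possibly much larger than $n$. They extend the scalar test of Chang, Yao and Zhou (2017) to inputs $\hat\vep_t=\vep_t+\delta_t$ that are contaminated by estimation errors $\delta_t$. Their Condition C5 asks that $\delta_t$ change the sample autocovariances by $\Op\{n^{-\gamma_1}(\log p)^{\gamma_2}\}$ with $\gamma_1>1/2$. They verify it for presmoothed curves and for a correctly specified factor model. They also recommend the test for the sparse vector functional autoregression of Guo and Qiao (2023), and use it that way on mortality data. Power under misspecification is left open.

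Autoregressions do not satisfy that condition. Take $X_t=aX_{t-1}+\vep_t$ with standard normal innovations, and any estimator $\hat a$. Then $\delta_t=(a-\hat a)X_{t-1}$, and
\begin{equation}\label{eq:ar1}
\frac1n\sum_t\vep_t\delta_{t+1}=(a-\hat a)\{1+o_{\rm p}(1)\}.
\end{equation}
This is negligible only if $n^{1/2}(\hat a-a)\to0$ in probability, which no estimator achieves on an interval of values of $a$. With many curves the gap is much wider. Estimating an autoregressive operator is an ill-posed problem, and its polynomial rate can be arbitrarily slow.

In fixed dimension the effect \eqref{eq:ar1} is classical. One can adjust the limit law (Box and Pierce, 1970; Francq, Roy and Zako\"ian, 2005), or project the regressors out of the lagged variables (Godfrey, 1978; Wooldridge, 1990). For a single functional autoregression, specification tests are given by Zhang (2016), Kim, Kokoszka and Rice (2024) and Cui, Dette and Zhou (2026).

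Work on estimation effects in high dimensions falls into three groups. The first estimates the projection by a second lasso (Krampe, Kreiss and Paparoditis, 2021; Chernozhukov et al., 2021; Adamek, Smeekes and Wilms, 2023). It needs approximate sparsity of an inverse covariance, or related structure. A sparse autoregression with densely correlated innovations need not have this structure, and the covariance operator of a curve has no bounded inverse.

The second group chooses weights that balance the regressors in the sample (Javanmard and Montanari, 2014; Athey, Imbens and Wager, 2018; Jankov\'a et al., 2020; Hirshberg and Wager, 2021). Such weights need no sparse inverse. Their analysis conditions on the design, however, and the design of an autoregression contains the errors.

The third group makes the weights depend on the past only (Deshpande et al., 2018). Its high-dimensional version, due to Deshpande, Javanmard and Mehrabi (2023), is the closest work to ours. It treats the coefficients of a correctly specified Gaussian autoregression, and uses an approximate inverse covariance whose rows have controlled $\ell_1$ norm.

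We also use weights that depend on the past. We obtain them from the exponentiated gradient algorithm of Kivinen and Warmuth (1997), run on a ball whose radius is almost $n^{1/2}$. It is known that the errors of an online predictor can be nearly orthogonal to its inputs on every sequence (Vovk, Takemura and Shafer, 2005; Angelopoulos, Jordan and Tibshirani, 2025). A white noise test needs more than this. Its errors are not martingale differences, and exponentially many statistics must be calibrated jointly. Our key step is to show that the online prediction errors are close in mean square to the residuals of a fixed population regression, although the projection itself may be impossible to estimate. This gives three results.

First, the requirement $\gamma_1>1/2$ is replaced by convergence of the estimator at any polynomial rate, or even at a power of $1/\log(np)$. Under weak dependence, componentwise sub-Gaussian tails and a variance lower bound, the test has exact asymptotic size, with $\log p$ growing as a small power of $n$ (Theorems \ref{thm:exp} and \ref{thm:size}). The estimator may be any function of the same sample.

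Second, the expansion behind this result holds whether or not the model is correct, as long as the estimator converges to the best linear predictor. It yields simultaneous confidence intervals for the residual cross-covariances and a power guarantee under misspecification (Theorems \ref{thm:size} and \ref{thm:power}). We apply both to vector functional autoregressions (Corollary \ref{cor:vfar} and Proposition \ref{prop:lasso}).

Third, the demand on the estimator is necessary up to logarithmic factors. For a class of sparse Gaussian vector autoregressions, the rate available with known coefficients is lost at sparsity about $n^{1/2}$, and our test keeps it up to that point (Theorem \ref{thm:var}).

Section \ref{sec:gen} presents the test and its general theory, Section \ref{sec:app} the two applications, and Section \ref{sec:disc} the limitations. The proofs are in the supplementary material.

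\textit{Notation.} Write $[q]=\{1,\dots,q\}$. Let $\HH$ be a separable Hilbert space with norm $\|\cdot\|$. For $w,x\in\HH^d$, put $\ip wx=\sum_k\ip{w_k}{x_k}$, $|w|_1=\sum_k\|w_k\|$ and $|x|_\infty=\max_k\|x_k\|$. For a real array, $|\cdot|_\infty$ is the largest absolute entry. For a matrix of functions, $\|\cdot\|_{\infty,\max}$ is the largest supremum norm of an entry. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. Laws and dimensions may change with $n$. The positive constants $c,C$ depend only on the constants in the conditions and on the level $\alpha$.

\section{A general framework for testing residuals}\label{sec:gen}

\subsection{Methodology}

At times $t\in[n]$ we observe real instruments $V_{t,a}$, $a\in[q_1]$, real responses $Y_{t,j}$, $j\in[q_2]$, and regressors $F_t=(F_{t,1},\dots,F_{t,d})\in\HH^d$. We suppose that the best linear predictor of each response has coefficients $\beta_j\in\HH^d$, so that
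\begin{equation}\label{eq:model}
Y_{t,j}=\ip{\beta_j}{F_t}+\vep_{t,j},\qquad \E(\vep_{t,j}F_{t,k})=0\quad(k\in[d]).
\end{equation}
In an autoregression, $F_t$ holds the lags that are in the model and $V_t$ holds further lags. With $\Gamma_{aj}=\E(V_{t,a}\vep_{t,j})$, we test
\[
H_0:\ \Gamma=0\qquad\text{against}\qquad H_1:\ \Gamma\neq0.
\]
Given any estimators $\hat\beta_j$, define
\[
\hat\vep_{t,j}=Y_{t,j}-\ip{\hat\beta_j}{F_t}=\vep_{t,j}+\ip{\beta_j-\hat\beta_j}{F_t},\qquad
\hat r=\max_{j\in[q_2]}|\hat\beta_j-\beta_j|_1 .
\]

Put $\lambda=\log(ndq_1q_2)$. Choose a block length $b\ge1$ and a gap $0\le h\le b$. Let $m=\lfloor n/(b+h)\rfloor$, and let $B_i$ consist of the $b$ consecutive times ending at $i(b+h)$. For a sequence $x_t$, write
\[
\av_i(x)=\frac1b\sum_{t\in B_i}x_t,\qquad \av(x)=\frac1m\sum_{i=1}^m\av_i(x).
\]
Define a radius and a potential by
\[
R=\frac{m^{1/2}}{b^{3/2}\lambda^{8}},\qquad \Phi(\theta)=\log\sum_{k=1}^d\cosh\|\theta_k\|\quad(\theta\in\HH^d).
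\]
The $k$th component of $\nabla\Phi(\theta)$ has the direction of $\theta_k$ and length $\sinh\|\theta_k\|/\sum_l\cosh\|\theta_l\|$. Hence $|\nabla\Phi(\theta)|_1\le1$.

For each instrument $a$, start from $\theta_{0,a}=0$ and compute, for $i=1,\dots,m$,
\begin{equation}\label{eq:alg}
\begin{gathered}
w_{i,a}=R\,\nabla\Phi(\theta_{i-1,a}),\qquad z_{t,a}=V_{t,a}-\ip{w_{i,a}}{F_t}\quad(t\in B_i),\\
\theta_{i,a}=\theta_{i-1,a}+m^{-1/2}\av_i(z_aF).
\end{gathered}
\end{equation}
This takes one pass through the data and does not involve $\hat\beta_j$. The test statistic is
\[
T_n=(mb)^{1/2}|\hat\Gamma|_\infty,\qquad \hat\Gamma_{aj}=\av(z_a\hat\vep_j).
\]
To calibrate it, let $\hat U_{i,aj}=b^{1/2}\av_i(z_a\hat\vep_j)$. Draw independent standard normal variables $g_1,\dots,g_m$, independently of the data, and form
\[
T_n^*=\Big|m^{-1/2}\sum_{i=1}^m g_i\,(\hat U_i-b^{1/2}\hat\Gamma)\Big|_\infty .
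\]
For a fixed $\alpha\in(0,1)$, let $\cv$ be the conditional $(1-\alpha)$-quantile of $T_n^*$. We reject $H_0$ when $T_n>\cv$.

\subsection{Theoretical properties}

Let $\xi_t=(V_t,\vep_t,F_t)$, $t\in\mathbb Z$, and $\cF_i=\sigma\{\xi_t:t\le i(b+h)\}$. The distance between two blocks of values of $\xi_t$ is the largest distance between corresponding components.

\begin{condA}\label{a:dep}
The sequence $\{\xi_t\}$ is strictly stationary and $b^4\lambda^{16}=o(n)$. For every $1$-Lipschitz function $f=f(\xi_{h+1},\dots,\xi_{h+b})$ with values in the unit ball of a separable Hilbert space,
\[
\E\|\E(f\mid\cF_0)-\E f\|\le e^{-6\lambda}.
\]
\end{condA}

\begin{condA}\label{a:tail}
The variables $V_{t,a}$, $\vep_{t,j}$ and $\|F_{t,k}\|$ all have $\psi_2$ norm at most $C$.
\end{condA}

Define the oracle instruments and statistics by
\begin{equation}\label{eq:oracle}
\begin{gathered}
w_a^\circ\in\mathop{\rm arg\,min}_{|w|_1\le R}\E(V_{t,a}-\ip w{F_t})^2,\qquad z_{t,a}^\circ=V_{t,a}-\ip{w_a^\circ}{F_t},\\
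U_{i,aj}=b^{1/2}\av_i(z_a^\circ\vep_j),\qquad \Gamma^\circ_{aj}=\av(z_a^\circ\vep_j).
\end{gathered}
\end{equation}
A minimizer exists because the ball is weakly compact and the criterion is convex and continuous. By \eqref{eq:model}, $\E\Gamma^\circ=\Gamma$, so the change of instruments loses none of the signal.

\begin{condA}\label{a:var}
$\var(U_{1,aj})\ge c$ for all $a$ and $j$.
\end{condA}

\begin{condA}\label{a:est}
$\hat r=\Op(b^{-2}\lambda^{-9})$.
\end{condA}

\begin{remark}\label{rem:cond}\rm
With $b=h=\lceil\lambda^2\rceil$ and $\lambda=o(n^{1/24})$, Condition \ref{a:dep} covers geometrically $\alpha$-mixing sequences. It also covers causal processes that forget their past geometrically, mixing or not; see Section \ref{sec:pfcor}. Condition \ref{a:est} then reads $\hat r=\Op(\lambda^{-13})$. Condition \ref{a:tail} concerns one component at a time, so the regressors may be arbitrarily collinear. They may also be nonlinear features of the past, such as sections of a bounded reproducing kernel.

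Condition \ref{a:var} can be enforced by a perturbation like that of Chang et al.\ (2026, Remark 1). Add independent $N(0,\sigma^2)$ variables to all instruments and responses. This preserves $\beta_j$, $\Gamma$, $w_a^\circ$ and Conditions \ref{a:dep}--\ref{a:tail}. The product of the two added noises is uncorrelated with the other terms of $U_{1,aj}$, so the variance becomes at least $\sigma^4$.
\end{remark}

The first theorem assumes neither $H_0$ nor anything about the estimator.

\begin{theorem}\label{thm:exp}
Under Conditions {\rm\ref{a:dep}--\ref{a:tail}}, there is an event of probability tending to one on which, for every choice of $\hat\beta_1,\dots,\hat\beta_{q_2}$,
\begin{align}
(mb)^{1/2}|\hat\Gamma-\Gamma^\circ|_\infty&\le C(\lambda^{-2}+b^2\lambda^8\hat r),\label{eq:exp1}\\
\max_{a,j}\frac1m\sum_{i=1}^m(\hat U_{i,aj}-U_{i,aj})^2&\le C(\lambda^{-6}+b\lambda\hat r^2).\label{eq:exp2}
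\end{align}
\end{theorem}

In the unmodified statistic, \eqref{eq:ar1} shows that the estimation error is multiplied by $n^{1/2}$. In \eqref{eq:exp1} it is multiplied by $b^2\lambda^8$.

\begin{theorem}\label{thm:size}
Under Conditions {\rm\ref{a:dep}--\ref{a:est}}, whatever the value of $\Gamma$,
\[
\PP\{(mb)^{1/2}|\hat\Gamma-\Gamma|_\infty\le\cv\}\to1-\alpha .
\]
In particular, $\PP(T_n>\cv)\to\alpha$ under $H_0$.
\end{theorem}

The intervals $\hat\Gamma_{aj}\pm(mb)^{-1/2}\cv$ therefore show where a rejected model fails, with asymptotic control of the familywise error. For the power, put $\varrho=\max_{a,j}\var(U_{1,aj})$.

\begin{theorem}\label{thm:power}
Let Conditions {\rm\ref{a:dep}, \ref{a:tail}} and {\rm\ref{a:est}} hold. If $|\Gamma|_\infty\ge C\{(1+\varrho)\lambda/n\}^{1/2}$ for a sufficiently large constant $C$, then $\PP(T_n>\cv)\to1$. One always has $\varrho=O(b\lambda)$. If $\{\xi_t\}$ is centered Gaussian and the series $\{\vep_{t,j}\}_t$ have uniformly bounded spectral densities, then $\varrho=O(1)$.
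\end{theorem}

\begin{remark}\rm
Suppose that $\vep_t$ is centered and independent of $(V_t,F_t,\xi_{t-1},\xi_{t-2},\dots)$. Then
\begin{equation}\label{eq:iidvar}
\var(U_{1,aj})=\E(z_{t,a}^{\circ2})\,\E(\vep_{t,j}^2)\le\E(V_{t,a}^2)\,\E(\vep_{t,j}^2).
\end{equation}
The right side is the variance for the infeasible statistic that uses the true errors and the original instruments. If $h=o(b)$, the gaps also discard a vanishing fraction of the sample.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Goodness-of-fit test for vector functional autoregression}

Let $X_t=(X_{t,1},\dots,X_{t,p})^\top$ be a centered, strictly stationary series of fully observed curves on $[0,1]$. Fix an order $k_0$ and a number $L$ of further lags. Suppose that the best linear predictor from $X_{t-1},\dots,X_{t-k_0}$ has the kernel form
\begin{equation}\label{eq:vfar}
X_t(v)=\sum_{l=1}^{k_0}\int_0^1A_l(v,u)X_{t-l}(u)\,{\rm d}u+\vep_t(v).
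\end{equation}
Write $\|A\|_*=\max_j\sup_v\sum_{l,j'}\|A_{l,jj'}(v,\cdot)\|$, with $\HH=L_2[0,1]$. We call the model correct if $\vep_t$ is uncorrelated with the whole past of $X_t$. The errors are then white noise, but they need not be independent or martingale differences.

\begin{condV}\label{v:dep}
Either $\{X_t\}$ is $\alpha$-mixing with coefficient at most $Ce^{-cl}$ at lag $l$, or the following holds. One has $X_t=G(\zeta_t,\zeta_{t-1},\dots)$ with i.i.d.\ $\zeta_t$, and $\E|X_{l,j}(u)-X'_{l,j}(u)|^2\le Cp^Ce^{-cl}$ for all $l\ge1$, $j$ and $u$. Here $X_l'$ is obtained by replacing $\zeta_0,\zeta_{-1},\dots$ by independent copies.
\end{condV}

\begin{condV}\label{v:tail}
For some $\kappa\in(0,1]$, every curve $x$ among the $X_{t,j}$ and $\vep_{t,j}$ satisfies $\|x(u)\|_{\psi_2}\le C$ and $\|x(u)-x(v)\|_{\psi_2}\le C|u-v|^\kappa$. Also, $\|A\|_*\le n$.
\end{condV}

Take an equispaced grid of $\lceil n^{1/\kappa}\rceil$ points. The regressors are the whole curves $X_{t-l,j}$ with $l\le k_0$. The responses are the grid values of $X_{t,j}$. The instruments are the grid values of $X_{t-l,j}$ with $k_0<l\le k_0+L$. Thus $\lambda\asymp\log(np)$, and we set $b=h=\lceil\lambda^2\rceil$.

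\begin{corollary}\label{cor:vfar}
Assume Conditions {\rm\ref{v:dep}--\ref{v:tail}} and $\log p=o(n^{1/24})$. Let the estimator satisfy $\hat r=\Op\{\log^{-13}(np)\}$. This holds if $\|\hat A-A\|_*=\Op(n^{-\gamma})$ for some $\gamma>0$ and $\log p=O(n^{\gamma/13})$.

{\rm(i)} If the model is correct and Condition {\rm\ref{a:var}} holds, then $\PP(T_n>\cv)\to\alpha$.

{\rm(ii)} Put $\rho_n=C\{(1+\varrho)\log(np)/n\}^{1/2}$ with $C$ sufficiently large. Then $\PP(T_n>\cv)\to1$ if either
\[
\max_{k_0<l\le k_0+L}\|\cov(X_{t-l},\vep_t)\|_{\infty,\max}\ge\rho_n
\]
or
\[
\max_{l\in[L]}\|\cov(\vep_{t-l},\vep_t)\|_{\infty,\max}\ge(1+\|A\|_*)\rho_n .
\]
\end{corollary}

Guo and Qiao (2023) give polynomial rates for correctly specified sparse models. For the power statement we also need a rate under misspecification, and a crude one is enough. In the setting of Section \ref{sec:gen}, let $\cC_k=\E(F_{t,k}\otimes F_{t,k})$ and consider the group lasso
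\[
\hat\beta_j\in\mathop{\rm arg\,min}_{w\in\HH^d}\ \av\{(Y_j-\ip wF)^2\}+2\mu|w|_1 .
\]

\begin{proposition}\label{prop:lasso}
Assume Conditions {\rm\ref{a:dep}--\ref{a:tail}}. Suppose that each $\beta_j$ has at most $s\ge1$ nonzero components, and that $\E\ip w{F_t}^2\ge c\sum_k\ip{w_k}{\cC_kw_k}$ for all $w$.

{\rm(i)} Suppose $\beta_{j,k}=\cC_k^\nu x_{j,k}$ with $\|x_{j,k}\|\le C$ and a fixed $\nu\in(0,1/2]$. If $\mu=m^{-1/4}$ and $s^{5/4}m^{-\nu/16}\to0$, then $\hat r=\Op(s^{5/4}m^{-\nu/16})$.

{\rm(ii)} Suppose $\HH=\mathbb R$ and $\min_k\cC_k\ge c$. If $\mu=\lambda^2m^{-1/2}$ and $s\mu\to0$, then $\hat r=\Op(s\mu)$.
\end{proposition}

By part (i), Corollary \ref{cor:vfar} applies however small the smoothness index $\nu$ is, with $s$ and $\log p$ growing as sufficiently small powers of $n$.

\subsection{The limit of residual testing for sparse vector autoregression}

Let $\cG(s)$ be the class of centered stationary Gaussian series
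\[
X_t=A_1X_{t-1}+A_2X_{t-2}+\zeta_t\in\mathbb R^p
\]
with the following properties. The $\zeta_t$ are i.i.d., the eigenvalues of $\cov(\zeta_t)$ lie in $[1/2,1]$, and $\|A_1\|_{\rm op}+\|A_2\|_{\rm op}\le1/2$. The matrix $A$ of the best linear predictor $AX_{t-1}$ has at most $s$ nonzero entries in each row. Nothing is assumed about the sparsity of $\cov(\zeta_t)$ or its inverse.

We observe $X_1,\dots,X_n$ and check a fitted model of order one. Thus $Y_t=X_t$, $F_t=X_{t-1}$ and $V_t=X_{t-2}$ for $t\ge3$. Let $\cG_0(s)$ be the subclass with $A_2=0$, and let $\cG_1(s,\rho)$ be the subclass with $|\Gamma|_\infty\ge\rho$.

\begin{theorem}\label{thm:var}
Let $p\ge\max(n,s^3)$ and $1\le s\le n/\log p$.

{\rm(i)} Suppose $s\le n^{1/2}(\log p)^{-16}$. Use $b=h=\lceil\lambda^2\rceil$ and the lasso of Proposition {\rm\ref{prop:lasso}(ii)}. The rejection probability tends to $\alpha$ uniformly over $\cG_0(s)$. For a sufficiently large $C$, it tends to one uniformly over $\cG_1\{s,C(n^{-1}\log p)^{1/2}\}$.

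{\rm(ii)} Let
\[
\rho=\frac1{60}\Big\{\Big(\frac{\log p}n\Big)^{1/2}+\frac{s\log p}n\Big\}.
\]
Then, with the infimum taken over all tests $\varphi$,
\[
\inf_\varphi\Big\{\sup_{\cG_0(s)}\E\varphi+\sup_{\cG_1(s,\rho)}\E(1-\varphi)\Big\}\to1 .
\]
\end{theorem}

\begin{remark}\rm
Under all the laws used to prove (ii), the estimator $\hat A=0$ has $\hat r\le s(n^{-1}\log p)^{1/2}$. Let this quantity tend to infinity arbitrarily slowly. Then $\rho\gg(n^{-1}\log p)^{1/2}$, so no test can both hold its level and have the power in Theorem \ref{thm:power}. Thus the requirement $\hat r=\Op(\lambda^{-13})$ cannot be relaxed to any diverging bound.
\end{remark}

\section{Discussion}\label{sec:disc}

A high-dimensional functional autoregression can be checked at the parametric rate, up to logarithmic factors, even when its operators can only be estimated slowly. Several limitations remain.

The powers of $b$ and $\lambda$ were chosen to keep the proofs short. They are not tuning advice, and we have not studied finite-sample performance. The power results need an estimable best linear predictor, and Theorem \ref{thm:var}(ii) shows that some such assumption is unavoidable. Finally, the argument uses the orthogonality in \eqref{eq:model}. It therefore does not cover factor model residuals, or autoregressions whose regressors are observed with non-negligible noise.

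\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for high-dimensional time series. \textit{J. Econometrics} 235.

Angelopoulos, A. N., Jordan, M. I. and Tibshirani, R. J. (2025). Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330.

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing. \textit{J. R. Stat. Soc. B} 80.

Box, G. E. P. and Pierce, D. A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \textit{J. Amer. Statist. Assoc.} 65.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \textit{Ann. Statist.} 45.

Chang, J., Jiang, Q., Qiao, X. and Yang, L. (2026). Testing for functional white noise in high dimensions. arXiv:2607.20877.

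Chang, J., Yao, Q. and Zhou, W. (2017). Testing for high-dimensional white noise using maximum cross-correlations. \textit{Biometrika} 104.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \textit{Ann. Statist.} 41.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \textit{Ann. Probab.} 45.

Chernozhukov, V., H\"ardle, W. K., Huang, C. and Wang, W. (2021). LASSO-driven inference in time and space. \textit{Ann. Statist.} 49.

Cui, Y., Dette, H. and Zhou, Z. (2026). Model specification test for stationary functional time series. arXiv:2609.27182.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \textit{Ann. Probab.} 10.

Deshpande, Y., Javanmard, A. and Mehrabi, M. (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. \textit{J. Amer. Statist. Assoc.} 118.

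Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \textit{Proc. ICML}.

Francq, C., Roy, R. and Zako\"ian, J.-M. (2005). Diagnostic checking in ARMA models with uncorrelated errors. \textit{J. Amer. Statist. Assoc.} 100.

Godfrey, L. G. (1978). Testing against general autoregressive and moving average error models when the regressors include lagged dependent variables. \textit{Econometrica} 46.

Guo, S. and Qiao, X. (2023). On consistency and sparsity for high-dimensional functional time series with application to autoregressions. \textit{Bernoulli} 29.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \textit{Ann. Statist.} 49.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58.

Jankov\'a, J., Shah, R. D., B\"uhlmann, P. and Samworth, R. J. (2020). Goodness-of-fit testing in high dimensional generalized linear models. \textit{J. R. Stat. Soc. B} 82.

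Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \textit{J. Mach. Learn. Res.} 15.

Kim, M., Kokoszka, P. and Rice, G. (2024). Projection-based white noise and goodness-of-fit tests for functional time series. \textit{Stat. Inference Stoch. Process.} 27.

Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. \textit{Inform. Comput.} 132.

Krampe, J., Kreiss, J.-P. and Paparoditis, E. (2021). Bootstrap based inference for sparse high-dimensional time series models. \textit{Bernoulli} 27.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \textit{Ann. Probab.} 22.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \textit{Ann. Statist.} 43.

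Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. \textit{Proc. AISTATS}.

Wooldridge, J. M. (1990). A unified approach to robust, regression-based specification tests. \textit{Econometric Theory} 6.

Zhang, X. (2016). White noise testing and model diagnostic checking for functional time series. \textit{J. Econometrics} 194.
\par}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

Throughout, $n$ is large and $\E_i=\E(\cdot\mid\cF_i)$. We write ``w.h.p.'' for ``with probability tending to one''. Put
\[
\tau=R\lambda m^{-1/2}=b^{-3/2}\lambda^{-7}.
\]
Condition \ref{a:dep} gives $mb\ge n/3$, $m\ge b^3\lambda^{16}$ and $R\ge1$.

\section{Proofs of Theorems \ref{thm:exp}--\ref{thm:power}}

\subsection{Preliminaries}\label{sec:prelim}

Let $M=C_0\lambda^{1/2}$. Choose $C_0$ so large that, by Condition \ref{a:tail} and the union bound, the probability that some component of $\xi_1,\dots,\xi_n$ has norm above $M$ is at most $n^{-14}$. By \emph{clipping} we mean projecting every component onto the ball of radius $M$.

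Clipping changes nothing w.h.p. We therefore compute all sample quantities, including the recursion \eqref{eq:alg}, from the clipped sequence. The deterministic quantities $w_a^\circ$, $\Gamma$, $\varrho$ and $\Xi=\cov(U_1)$ keep their original definitions. We write $\E^{\rm u}f$ for the expectation of a statistic $f$ computed from the unclipped sequence.

Consider the block statistics
\begin{equation}\label{eq:list}
\begin{gathered}
\av_i(V_a^2),\quad \av_i(z_a^{\circ2}),\quad \av_i(z_a^\circ F_k),\quad \av_i(\vep_jF_k),\\
\av_i(F_k\otimes F_{k'}),\quad U_{i,aj},\quad U_{i,aj}U_{i,a'j'},
\end{gathered}
\end{equation}
with the Hilbert--Schmidt norm for tensors. Let $D_i$ be the maximum of $\|\E_{i-1}f-\E^{\rm u}f\|$ over all $f$ in \eqref{eq:list}. The following four lemmas are proved in Section \ref{sec:lem}.

\begin{lemma}\label{lem:clip}
Under Conditions {\rm\ref{a:dep}--\ref{a:tail}}, $\sum_i\E D_i\le9n^{-4}$ and $\varrho\le Cb\lambda$. In particular, $\max_iD_i\le n^{-3}$ w.h.p.
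\end{lemma}

\begin{lemma}\label{lem:regret}
Fix an instrument and omit its index. For every sequence with $|F_t|_\infty\le M$ and every $w$ with $|w|_1\le R$,
\begin{equation}\label{eq:regret}
\frac1m\sum_{i=1}^m\ip{w-w_i}{\av_i(zF)}\le C\tau\{1+\av(z^2)\}.
\end{equation}
Moreover, $\av(z^2)\le2\av(V^2)+1$ and $|\av(zF)|_\infty\le\{\av(V^2)+1\}/R$.
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $Q_i$ be real and $\cF_i$-measurable, with $|Q_i|\le K$. Fix $0<\eta\le1/(2K)$. With probability at least $1-2e^{-3\lambda}$,
\[
\Big|\sum_{i=1}^m(Q_i-\E_{i-1}Q_i)\Big|\le\eta\sum_{i=1}^m\E_{i-1}Q_i^2+\frac{3\lambda}\eta .
\]
\end{lemma}

We use Lemma \ref{lem:mart} at most $Ce^{2\lambda}$ times, so all its applications hold together w.h.p.

Put $W_i=U_i-b^{1/2}\Gamma$ and $S=m^{-1/2}\sum_iW_i=(mb)^{1/2}(\Gamma^\circ-\Gamma)$. Let $S^*=m^{-1/2}\sum_ig_i(U_i-b^{1/2}\Gamma^\circ)$, and let $\hat\Xi$ be its covariance matrix given the data. Let $G\sim N(0,\Xi)$, and let $H_n$ be the distribution function of $|G|_\infty$. Under Condition \ref{a:var}, Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1) gives
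\begin{equation}\label{eq:naz}
\sup_y\{H_n(y+x)-H_n(y)\}\le Cx\lambda^{1/2}\qquad(x>0).
\end{equation}
The constant depends only on the lower bound for the variances.

\begin{lemma}\label{lem:gauss}
Under Conditions {\rm\ref{a:dep}--\ref{a:tail}}, w.h.p.
\[
|S|_\infty\le C\{(1+\varrho)\lambda\}^{1/2},\qquad |\hat\Xi-\Xi|_\infty\le C\lambda^{-6}.
\]
If Condition {\rm\ref{a:var}} also holds, then
\[
\sup_y|\PP(|S|_\infty\le y)-H_n(y)|\to0,\qquad
\sup_y|\PP(|S^*|_\infty\le y\mid{\rm data})-H_n(y)|=o_{\rm p}(1).
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:exp}}

We omit the indices $a$ and $j$. Every bound below holds w.h.p.\ for all of them at once, on events that do not involve $\hat\beta$.

\textit{Step 1: balance.} Apply Lemma \ref{lem:mart} to $Q_i=\av_i(V^2)$ with $\eta=1/(2M^2)$. Since $Q_i^2\le M^2Q_i$ and $\E_{i-1}Q_i\le C+D_i$, we get $\av(V^2)\le C+C\lambda^2/m\le C$. Lemma \ref{lem:regret} then gives
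\begin{equation}\label{eq:bal}
\av(z^2)\le C,\qquad|\av(zF)|_\infty\le C/R .
\end{equation}

\textit{Step 2: the online instrument is close to the oracle.} For $t\in B_i$, put
\[
e_t=z_t-z_t^\circ=\ip{w^\circ-w_i}{F_t},\qquad\sigma_i^2=\E_{i-1}\av_i(e^2).
\]
Let $Q_i=\av_i(ez)$. By \eqref{eq:regret} with $w=w^\circ$ and by \eqref{eq:bal},
\[
\sum_iQ_i\le C\tau m .
\]
On the other hand, $Q_i=\av_i(e^2)+\ip{w^\circ-w_i}{\av_i(z^\circ F)}$. The first-order condition for \eqref{eq:oracle} is
\[
\ip{w^\circ-w}{\E^{\rm u}(z_t^\circ F_t)}\ge0\qquad\text{whenever }|w|_1\le R .
\]
The vector $w_i$ lies in this ball and is $\cF_{i-1}$-measurable. Hence
\[
\E_{i-1}Q_i\ge\sigma_i^2-2RD_i .
\]
Both $|z_t|$ and $|e_t|$ are at most $2RM$. Thus $|Q_i|\le4R^2M^2$ and $\E_{i-1}Q_i^2\le4R^2M^2\sigma_i^2$. Lemma \ref{lem:mart} with $\eta=1/(8R^2M^2)$ yields
\[
\sum_i\sigma_i^2-2Rmn^{-3}\le C\tau m+\frac12\sum_i\sigma_i^2+24R^2M^2\lambda .
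\]
Here $R^2M^2\lambda=C_0^2\tau^2m$, and $\tau m\ge1$. This proves the first of the bounds
\begin{equation}\label{eq:stab}
\sum_i\sigma_i^2\le C\tau m,\qquad\av(e^2)\le C\tau .
\end{equation}
The second follows from the first, by Lemma \ref{lem:mart} applied to $\av_i(e^2)$ with the same $\eta$.

\textit{Step 3: replacing $z$ by $z^\circ$.} Now let $Q_i=\av_i(e\vep)=\ip{w^\circ-w_i}{\av_i(\vep F)}$. By \eqref{eq:model}, $|\E_{i-1}Q_i|\le2RD_i$. Also $|Q_i|\le2RM^2$ and $\E_{i-1}Q_i^2\le M^2\sigma_i^2$. Take $\eta=(\tau m)^{-1/2}$, which is admissible because $4RM^2\eta=4C_0^2\tau^{1/2}\to0$. Lemma \ref{lem:mart} and \eqref{eq:stab} give $|\sum_iQ_i|\le C\lambda(\tau m)^{1/2}$. Therefore
\begin{equation}\label{eq:repl}
(mb)^{1/2}|\av(e\vep)|\le C\lambda(b\tau)^{1/2}\le C\lambda^{-2}.
\end{equation}

\textit{Step 4: conclusion.} We have the identity
\[
z_t\hat\vep_t-z_t^\circ\vep_t=e_t\vep_t+\ip{\beta-\hat\beta}{z_tF_t}.
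\]
Average it over all blocks and use \eqref{eq:bal} and \eqref{eq:repl}. Since $(mb)^{1/2}/R=b^2\lambda^8$, this gives \eqref{eq:exp1}. The same identity and Jensen's inequality give
\[
(\hat U_i-U_i)^2\le2bM^2\{\av_i(e^2)+\hat r^2\av_i(z^2)\}.
\]
By \eqref{eq:bal} and \eqref{eq:stab}, the mean of the right side over $i$ is at most $Cb\lambda(\tau+\hat r^2)$. As $b\lambda\tau\le\lambda^{-6}$, this gives \eqref{eq:exp2}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:size}}

By \eqref{eq:exp1} and Condition \ref{a:est}, $(mb)^{1/2}|\hat\Gamma-\Gamma|_\infty=|S|_\infty+\Op(\lambda^{-1})$. By \eqref{eq:naz} and Lemma \ref{lem:gauss}, its distribution function is uniformly within $o(1)$ of $H_n$.

Given the data, the vector defining $T_n^*$ differs from $S^*$ by a centered Gaussian vector. The coordinate variances of this difference are bounded by the left side of \eqref{eq:exp2}, which is $\Op(\lambda^{-6})$. Hence
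\[
\E\big(\big|T_n^*-|S^*|_\infty\big|\ \big|\ {\rm data}\big)=\Op(\lambda^{-5/2}).
\]
By Markov's inequality, \eqref{eq:naz} and Lemma \ref{lem:gauss}, the conditional distribution function of $T_n^*$ is uniformly within $o_{\rm p}(1)$ of $H_n$.

The function $H_n$ is continuous. For each small fixed $x>0$, the critical value $\cv$ therefore lies w.h.p.\ between its $(1-\alpha-x)$- and $(1-\alpha+x)$-quantiles. The coverage probability is then within $x+o(1)$ of $1-\alpha$. Let $x\downarrow0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:power}}

By Lemma \ref{lem:gauss} and \eqref{eq:exp2}, the coordinates of the vector defining $T_n^*$ have conditional variance at most $2\varrho+o_{\rm p}(1)$. The Gaussian tail bound and the union bound give $\cv\le C\{(1+\varrho)\lambda\}^{1/2}$ w.h.p. By \eqref{eq:exp1},
\[
T_n\ge(n/3)^{1/2}|\Gamma|_\infty-|S|_\infty-o_{\rm p}(1).
\]
The first claim now follows from the bound on $|S|_\infty$ in Lemma \ref{lem:gauss}. The bound $\varrho\le Cb\lambda$ is part of Lemma \ref{lem:clip}.

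In the Gaussian case, write the unclipped vectors $(z_t^\circ)_{t\in B_1}$ and $(\vep_t)_{t\in B_1}$ as $P_1N$ and $P_2N$, with $N$ standard normal. Then
\[
b\var(U_1)=\var(N^\top P_1^\top P_2N)\le2\|P_1^\top P_2\|_{\rm F}^2\le2\|P_1\|_{\rm F}^2\|P_2\|_{\rm op}^2 .
\]
Here $\|P_1\|_{\rm F}^2=b\E^{\rm u}z_t^{\circ2}\le b\E^{\rm u}V_t^2\le Cb$. The spectral density bound gives $\|P_2\|_{\rm op}^2\le C$. Hence $\varrho\le C$. \hfill$\Box$

\section{Proofs of the results in Section \ref{sec:app}}

\subsection{Proof of Corollary \ref{cor:vfar}}\label{sec:pfcor}

Condition \ref{a:tail} follows from Condition \ref{v:tail}; for the $L_2$ norms of the curves, use Jensen's inequality. The growth requirement in Condition \ref{a:dep} holds because $b^4\lambda^{16}\asymp\lambda^{24}$. Condition \ref{a:est} holds because $b^2\lambda^9\asymp\lambda^{13}$.

Let $f$ be as in Condition \ref{a:dep}. It depends only on the $X_t$ with $t>h-k_0-L$.

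In the mixing case we use the covariance inequality of Dehling and Philipp (1982). For random elements $x,y$ of the unit ball of a separable Hilbert space, it bounds $|\E\ip xy-\ip{\E x}{\E y}|$ by an absolute constant times their $\alpha$-mixing coefficient. Take $y=f$, and let $x$ be the unit vector in the direction of $\E_0f-\E f$, or zero if this vanishes. Then $\E\|\E_0f-\E f\|\le Ce^{-c(h-k_0-L)}\le e^{-6\lambda}$.

In the causal case, let $f'$ be $f$ computed from $X'$. It has the law of $f$ and is independent of $\cF_0$. Bound the maximum over components by their sum to get
\[
\E\|\E_0f-\E f\|\le\E\|f-f'\|\le Cb(d+q_1+q_2)(1+\|A\|_*)p^Ce^{-c(h-k_0-L)}\le e^{-6\lambda}.
\]
Part (i) now follows from Theorem \ref{thm:size}.

Let $\Delta$ be the first maximum in part (ii). By Condition \ref{v:tail} and the choice of grid, $|\Gamma|_\infty\ge\Delta-C/n$. Thus Theorem \ref{thm:power} applies when $\Delta\ge\rho_n$. For $l\in[L]$, express $\vep_{t-l}$ through $X_{t-l},\dots,X_{t-l-k_0}$ by \eqref{eq:vfar}. Lags up to $k_0$ are uncorrelated with $\vep_t$, so
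\[
\|\cov(\vep_{t-l},\vep_t)\|_{\infty,\max}\le(1+\|A\|_*)\Delta .
\]
The second alternative in (ii) therefore implies the first. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:lasso}}

Let $\omega$ be the maximum of all the norms $\|\av(\vep_jF_k)\|$ and $\|\av(F_k\otimes F_{k'})-\E^{\rm u}(F_{t,k}\otimes F_{t,k'})\|$. A sum of $m$ Hilbert-valued martingale differences, each of norm at most $K$, has norm above $x$ with probability at most $2\exp\{-x^2/(2mK^2)\}$ (Pinelis, 1994, Theorem 3.5). Apply this to the clipped block averages, centered at their conditional means, with $K=2M^2$. With Lemma \ref{lem:clip}, it gives $\omega\le C\lambda^{3/2}m^{-1/2}$ w.h.p. In both parts, $\omega\le\mu/2$.

Omit $j$, put $\phi=\hat\beta-\beta$, and let $J$ be the support of $\beta$. The definition of $\hat\beta$ and the covariance assumption give
\begin{align}
\av(\ip\phi F^2)+2\mu|\hat\beta|_1&\le2\omega|\phi|_1+2\mu|\beta|_1,\label{eq:basic}\\
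c\sum_k\|\cC_k^{1/2}\phi_k\|^2&\le\av(\ip\phi F^2)+\omega|\phi|_1^2 .\label{eq:re}
\end{align}

(i) Since $\|\cC_k\|_{\rm op}\le C$, we have $\|\beta_k\|\le C$ and $|\beta|_1\le Cs$. By \eqref{eq:basic}, $|\hat\beta|_1\le3|\beta|_1$. Hence $|\phi|_1\le Cs$ and $|\hat\beta|_1-|\beta|_1\le Cs\omega/\mu$. Then \eqref{eq:basic} and \eqref{eq:re} give $\|\cC_k^{1/2}\phi_k\|^2\le C\mu s^2$. By H\"older's inequality in an eigenbasis of $\cC_k$,
\[
|\ip{\beta_k}{\phi_k}|\le C\|\cC_k^\nu\phi_k\|\le C\|\cC_k^{1/2}\phi_k\|^{2\nu}\|\phi_k\|^{1-2\nu}\le Cs\mu^\nu .
\]
Put $y_k=(\|\beta_k\|^2+\|\phi_k\|^2)^{1/2}-\|\beta_k\|\ge0$. For $k\in J$, expanding $\|\beta_k+\phi_k\|^2$ shows that $y_k\le\|\hat\beta_k\|-\|\beta_k\|+C(s\mu^\nu)^{1/2}$. For $k\notin J$, we have $y_k=\|\hat\beta_k\|=\|\phi_k\|$. Since $\omega/\mu\le Cm^{-1/16}$,
\[
\sum_ky_k\le Cs\omega/\mu+Cs^{3/2}\mu^{\nu/2}\le Cs^{3/2}m^{-\nu/8}=o(1).
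\]
For $k\in J$, it follows that $\|\phi_k\|^2=y_k(y_k+2\|\beta_k\|)\le Cy_k$. Therefore
\[
|\phi|_1\le C\Big(s\sum_ky_k\Big)^{1/2}+\sum_ky_k\le Cs^{5/4}m^{-\nu/16}.
\]

(ii) By \eqref{eq:basic}, $\av(\ip\phi F^2)+\mu|\phi_{J^{\rm c}}|_1\le3\mu|\phi_J|_1$. Hence $|\phi|_1\le4s^{1/2}|\phi|_2$, where $|\cdot|_2$ is the Euclidean norm. Then \eqref{eq:re} gives $c|\phi|_2^2\le3\mu s^{1/2}|\phi|_2+16s\omega|\phi|_2^2$. As $s\omega\to0$, we obtain $|\phi|_1\le Cs\mu$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:var}}

(i) It is enough to argue along an arbitrary sequence of laws in $\cG(s)$. Note that $\lambda\asymp\log p$ and $(\log p)^{32}\le n$.

By induction, the moving average coefficient of $X_t$ at lag $l$ has operator norm at most $2^{-l/2}$. The eigenvalues of $2\pi$ times the spectral density matrix lie in $[2/9,4]$. The same bounds therefore hold for the covariance matrix of any finite stretch of the series. It follows that $\|A\|_{\rm op}\le18$, and that the series $\vep_{t,j}$ have uniformly bounded spectral densities.

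Conditions \ref{a:dep}--\ref{a:tail} follow as in Section \ref{sec:pfcor}, and $\varrho\le C$. Proposition \ref{prop:lasso}(ii) gives $\hat r=\Op(s\lambda^3n^{-1/2})=\Op(\lambda^{-13})$, which is Condition \ref{a:est}. On $\cG_0(s)$, identity \eqref{eq:iidvar} gives $\var(U_{1,aj})\ge1/9$. Theorems \ref{thm:size} and \ref{thm:power} now apply.

(ii) Put $\rho_1=\frac12(n^{-1}\log p)^{1/2}$ and $\rho_2=s\log p/(30n)$. Since $\rho\le\max(\rho_1,\rho_2)$, it suffices to treat $\rho_1$ and $\rho_2$ separately. For each we find mixtures of null and of alternative laws whose $\chi^2$ divergence tends to zero. We may reveal additional variables, since this only helps the test.

We use a standard consequence of Mehler's formula. Let $x\in\mathbb R$ and $w\in\mathbb R^k$ each be standard normal. Let $L_r$ be the likelihood ratio of the joint Gaussian law with $\cov(w,x)=r$, $|r|_2<1$, against independence. Under independence,
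\begin{equation}\label{eq:mehler}
\E(L_rL_{r'})=(1-r^\top r')^{-1}.
\end{equation}

\textit{The term $\rho_1$.} Under the null law, the $X_t$ are i.i.d.\ $N(0,I_p)$. For $j=2,\dots,p$, the $j$th alternative changes only the $j$th series, to
\[
X_{t,j}=\rho_1X_{t-2,1}+(1-\rho_1^2)^{1/2}N_t ,
\]
with independent standard normal $N_t$. It has $A=0$ and $|\Gamma|_\infty=\rho_1\le1/2$. Reveal $X_{-1,1}$ and $X_{0,1}$. Under the null and given the first series, the $p-1$ likelihood ratios are independent with mean one. By \eqref{eq:mehler}, each has second moment $(1-\rho_1^2)^{-n}\le e^{2n\rho_1^2}=p^{1/2}$. The uniform mixture thus has $\chi^2$ divergence at most $p^{1/2}/(p-1)\to0$.

\textit{The term $\rho_2$.} We place a prior of the type used by Ren et al.\ (2015) and Cai and Guo (2017) inside a time series. Let $(x_t,w_t,y_t)\in\mathbb R\times\mathbb R^{p-2}\times\mathbb R$ be i.i.d.\ centered Gaussian vectors with
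\[
\var(x_t)=\var(y_t)=1,\qquad\cov(x_t,y_t)=\rho_2,\qquad\cov(w_t)=I .
\]
Set $X_t=(x_{t+2},w_{t+1}^\top,y_t)^\top$, and reveal the $n+2$ triples involved in $X_1,\dots,X_n$.

Under the law $\mathbb Q$, let $w_t$ be independent of $(x_t,y_t)$. Then $A_1=A=0$, and $A_2$ has the single nonzero entry $\rho_2$. Hence $\mathbb Q\in\cG_1(s,\rho_2)$.

For a set $J\subset[p-2]$ of size $s$, let $\gamma_J$ equal $(\rho_2/s)^{1/2}$ on $J$ and zero elsewhere. Under the law $\PP_J$, let
\[
w_t=\gamma_Jx_t+(I-\gamma_J\gamma_J^\top)^{1/2}N_t,\qquad y_t=\gamma_J^\top w_t+(1-\rho_2)^{1/2}N_t',
\]
with independent standard normal $N_t$ and $N_t'$. These triples have the required covariances. Moreover, $X_t$ is an autoregression of order one. Its coefficient matrix has $s$-sparse rows, with $\ell_1$ norms at most $(s\rho_2)^{1/2}$, and has operator norm $\rho_2^{1/2}\le1/2$. Its innovation covariance has eigenvalues in $[1-\rho_2,1]$. Hence $\PP_J\in\cG_0(s)$.

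Under both $\mathbb Q$ and $\PP_J$, the variable $x_t-y_t$ has the same law and is independent of $(x_t+y_t,w_t)$. Under $\PP_J$, the standardized sum $x_t+y_t$ has covariance $\{2/(1+\rho_2)\}^{1/2}\gamma_J$ with $w_t$. Use \eqref{eq:mehler} and the inequality $(1-u)^{-1}\le e^{2u}$ on $[0,1/2]$ to get
\[
\E_{\mathbb Q}\Big(\frac{{\rm d}\PP_J}{{\rm d}\mathbb Q}\frac{{\rm d}\PP_{J'}}{{\rm d}\mathbb Q}\Big)\le\Big(1-\frac{2\rho_2|J\cap J'|}s\Big)^{-(n+2)}\le p^{4|J\cap J'|/15}.
\]
Take $J$ and $J'$ independent and uniform. Then $|J\cap J'|$ is dominated in convex order by a binomial variable with parameters $s$ and $s/(p-2)$ (Hoeffding, 1963, Theorem 4). The $\chi^2$ divergence of the mixture of the $\PP_J$ from $\mathbb Q$ is therefore at most
\[
\exp\{s^2p^{4/15}/(p-2)\}-1 .
\]
This tends to zero because $s^2\le p^{2/3}$. \hfill$\Box$

\section{Proofs of the technical lemmas}\label{sec:lem}

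\subsection{Proof of Lemma \ref{lem:clip}}

The list \eqref{eq:list} has at most $7(dq_1q_2)^2$ members. Clipping is $1$-Lipschitz. Each clipped statistic, as a function of the original block, therefore has supremum norm and Lipschitz constant at most $CbR^2M^4\le n$. By stationarity and Condition \ref{a:dep}, $\E\|\E_{i-1}f-\E f\|\le ne^{-6\lambda}$.

Each unclipped statistic has $L_2$ norm at most $CbR^2\le n$. It agrees with the clipped one outside an event of probability $n^{-14}$. The Cauchy--Schwarz inequality gives $\|\E f-\E^{\rm u}f\|\le2n^{-6}$. Consequently
\[
\sum_i\E D_i\le7(ndq_1q_2)^2e^{-6\lambda}+2n^{-5}\le9n^{-4}.
\]

Since $w=0$ is feasible in \eqref{eq:oracle}, we have $\E^{\rm u}z_t^{\circ2}\le C$. Hence $\E\av_1(z^{\circ2})\le C$ after clipping. Finally,
\[
\E^{\rm u}U_1^2\le\E U_1^2+1\le bM^2\E\av_1(z^{\circ2})+1\le Cb\lambda .
\]
This bounds $\varrho$. \hfill$\Box$

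\subsection{Proof of Lemma \ref{lem:regret}}

The function $x\mapsto\cosh\|x\|$ is smooth on $\HH$. Let $r=\|x\|>0$ and $u=x/r$. Its second derivative in the direction $y$ is
\[
\ip uy^2\cosh r+(\|y\|^2-\ip uy^2)\frac{\sinh r}r\le\|y\|^2\cosh r .
\]
By continuity the bound also holds at $x=0$. The second derivative of $\Phi$ in a direction $y\in\HH^d$ is therefore at most $|y|_\infty^2$, and
\[
\Phi(\theta+y)\le\Phi(\theta)+\ip{\nabla\Phi(\theta)}y+\tfrac12|y|_\infty^2 .
\]
Apply this along the recursion \eqref{eq:alg}. Use $\Phi(0)=\log d$, $\Phi(\theta)\ge|\theta|_\infty-\log2$ and $|\av_i(zF)|_\infty^2\le M^2\av_i(z^2)$. The result is
\[
|\theta_m|_\infty\le\log(2d)+\frac1{Rm^{1/2}}\sum_i\ip{w_i}{\av_i(zF)}+\frac{M^2}2\av(z^2).
\]
Now $\theta_m=m^{1/2}\av(zF)$ and $\ip{w_i}{F_t}=V_t-z_t$. Multiplying by $Rm^{-1/2}$ gives
\begin{equation}\label{eq:master}
R|\av(zF)|_\infty\le\av\{z(V-z)\}+C\tau\{1+\av(z^2)\}.
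\end{equation}
This implies \eqref{eq:regret}, because $\ip w{\av(zF)}\le R|\av(zF)|_\infty$.

For large $n$ we have $C\tau\le1/4$. The left side of \eqref{eq:master} is nonnegative and $z(V-z)\le(V^2-z^2)/2$. Hence $\av(z^2)\le2\av(V^2)+1$. Insert this bound and $z(V-z)\le V^2/4$ into \eqref{eq:master} to obtain the last claim. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:mart}}

We have $\eta|Q_i-\E_{i-1}Q_i|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence, for either sign,
\[
\exp\Big\{\pm\eta\sum_{i\le l}(Q_i-\E_{i-1}Q_i)-\eta^2\sum_{i\le l}\E_{i-1}Q_i^2\Big\}
\]
is a supermartingale in $l$. Apply Markov's inequality at $l=m$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:gauss}}

Regard $W_i$ as a vector of length $q=q_1q_2$. For a large constant $C_1$, put
\[
K=C_1b^{1/2}R\lambda=C_1\tau(mb)^{1/2},\qquad v=C_1b\lambda .
\]
Then $|W_i|_\infty\le K$ and $1+\varrho\le v\le K^2$. Also,
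\begin{equation}\label{eq:mom}
|\E_{i-1}W_i|_\infty\le D_i,\qquad|\E_{i-1}(W_iW_i^\top)-\Xi|_\infty\le Cb^{1/2}D_i .
\end{equation}

\textit{Concentration.} Apply Lemma \ref{lem:mart} to each coordinate of $W_i$ with $\eta=[\lambda/\{m(1+\varrho)\}]^{1/2}$. This is admissible since $\eta K\le C\tau(b\lambda)^{1/2}\to0$. It gives the bound on $|S|_\infty$.

A product of two coordinates of $W_i$ is bounded by $K^2$. W.h.p.\ its conditional second moment is at most $K^2v$. Apply Lemma \ref{lem:mart} to these products with $\eta=\{\lambda/(mK^2v)\}^{1/2}$, noting that $\eta K^2\le C\tau\to0$. We obtain
\[
\Big|\frac1m\sum_iW_iW_i^\top-\Xi\Big|_\infty\le CK(v\lambda/m)^{1/2}\le Cb\lambda\tau\le C\lambda^{-6}.
\]
Now $\hat\Xi=m^{-1}\sum_iW_iW_i^\top-m^{-1}SS^\top$, and $|S|_\infty^2/m\le Cb\lambda^2/m\le C\lambda^{-6}$. This gives the bound on $\hat\Xi$.

\textit{Smoothing.} We follow the smoothing argument of Chernozhukov, Chetverikov and Kato (2013). Replace each vector $x$ by $(x,-x)$, so that its norm becomes its largest coordinate. On $\mathbb R^{2q}$, define
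\[
\Psi(x)=\lambda^{-2}\log\sum_ke^{\lambda^2x_k},\qquad\pi_k(x)=\partial_k\Psi(x),\qquad f_y(x)=\chi[\lambda\{\Psi(x)-y\}].
\]
Here $\chi$ is a fixed smooth nonincreasing function, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Since $\log(2q)\le\lambda$,
\begin{equation}\label{eq:sand}
I\Big(\max_kx_k\le y-\lambda^{-1}\Big)\le f_y(x)\le I\Big(\max_kx_k\le y+\lambda^{-1}\Big).
\end{equation}
The weights $\pi_k(x)$ form a probability vector. The first three derivatives of $\Psi$ in a direction $u$ are the mean, $\lambda^2$ times the variance, and $\lambda^4$ times the third central moment of $u$ under $\pi(x)$. The chain rule gives
\[
\sum_k|\partial_kf_y|\le C\lambda,\qquad\sum_{k,l}|\partial_{kl}f_y|\le C\lambda^3,\qquad|\nabla^3f_y(x)[u,u,u]|\le C\lambda^5\sum_k\pi_k(x)|u_k|^3 .
\]
Moreover, $\pi_k(x+u)\le e^{2\lambda^2|u|_\infty}\pi_k(x)$.

\textit{Lindeberg replacement.} Let $N_1,\dots,N_m$ be independent copies of $G$, independent of $\{\xi_t\}$. Put
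\[
Z_i=m^{-1/2}\Big(\sum_{l<i}W_l+\sum_{l>i}N_l\Big).
\]
Then
\[
\E f_y(S)-\E f_y(G)=\sum_i\E\{f_y(Z_i+m^{-1/2}W_i)-f_y(Z_i+m^{-1/2}N_i)\}.
\]
Expand both terms to second order about $Z_i$. Condition on $\cF_{i-1}$ and $(N_l)_{l>i}$, which determine $Z_i$. By \eqref{eq:mom} and Lemma \ref{lem:clip}, the terms of order one and two contribute at most $C\lambda^3b^{1/2}n^{-4}$ in total.

We have $\lambda^2Km^{-1/2}\to0$ and $|W_{i,k}|^3\le KW_{i,k}^2$. The expected remainder for $W_i$ is therefore at most
\[
C\lambda^5m^{-3/2}K\,\E\sum_k\pi_k(Z_i)\E_{i-1}W_{i,k}^2\le C\lambda^5m^{-3/2}Kv .
\]
The $\psi_2$ norm of $\lambda^2m^{-1/2}|N_i|_\infty$ is at most $C\lambda^2(v\lambda/m)^{1/2}$, which tends to zero. By the Cauchy--Schwarz inequality, the expected remainder for $N_i$ is at most
\[
C\lambda^5m^{-3/2}\max_k\E\big(|N_{i,k}|^3e^{2\lambda^2m^{-1/2}|N_i|_\infty}\big)\le C\lambda^5m^{-3/2}v^{3/2}\le C\lambda^5m^{-3/2}Kv .
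\]
Summing over $i$, we find
\[
\sup_y|\E f_y(S)-\E f_y(G)|\le C\lambda^5m^{-1/2}Kv+o(1)\le C\lambda^6b^{3/2}\tau+o(1)=o(1),
\]
because $\lambda^6b^{3/2}\tau=\lambda^{-1}$. Together with \eqref{eq:sand} and \eqref{eq:naz}, this proves the approximation for $S$.

\textit{Bootstrap.} Given the data, $S^*\sim N(0,\hat\Xi)$. Interpolating between the two Gaussian laws and integrating by parts gives
\[
|\E\{f_y(S^*)\mid{\rm data}\}-\E f_y(G)|\le\tfrac12|\hat\Xi-\Xi|_\infty\sup_x\sum_{k,l}|\partial_{kl}f_y(x)|\le C\lambda^{-3}
\]
w.h.p., for all $y$. A last use of \eqref{eq:sand} and \eqref{eq:naz} completes the proof. \hfill$\Box$

\end{document}
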